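# Faster Uniform Generation and Volume Estimation for Unions of Convex Relations

Claude

*Autonomous unpublished manuscript*

Gross-Amblard and de Rougemont showed that a union of $m$ well-bounded convex relations in dimension $d$ has a polynomial-time generator and volume estimator. The best known bound for the volume is $\tilde O(md^3/\varepsilon^2)$ membership queries. We reduce it to $\tilde O(md^3+(md^2+d^3)/\varepsilon^2)$, and to $\tilde O(md^3+(md+d^3)/\varepsilon^2)$ for polytopes that also answer ray queries. For such polytopes we generate almost uniform points at an expected cost of $\tilde O(md+d^3)$ queries each after preprocessing, with polylogarithmic dependence on the total variation error.

With ray queries, the terms $md/\varepsilon^2$ and $md$ are optimal up to logarithmic factors, provided $d$ is at least logarithmic in $1/\varepsilon$, respectively in the number of points. For explicit linear constraints, the corresponding cost in real arithmetic is nearly linear in the size of the constraint matrices.

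*Key Words:* constraint databases, union, generator, volume, billiard walk, query complexity

## 1. INTRODUCTION

A linear constraint database stores a relation as a union $T=S^1\cup\dots\cup S^m$ of convex sets in $\mathbb R^d$. The main result of Gross-Amblard and de Rougemont [14, Theorems 3.1 and 3.2] is that generators and volume estimators for the $S^i$ can be combined into a generator and an estimator for $T$.

This combination is expensive for two reasons. All $m$ volumes are computed to the final accuracy $\varepsilon$. Moreover, when the sets overlap, about $m$ random points may be rejected for each one that is kept. We reduce both costs.

Besides membership queries we consider *ray queries*, which return the first constraint crossed by a ray. Either kind is answered by one pass over the constraints of a tuple. Throughout the paper, the $S^i$ are well-bounded convex bodies and

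$$G=\begin{cases} d^2 & \text{if only membership queries are available,}\\ d & \text{if the } S^i \text{ are polytopes and ray queries are also available.}\end{cases}$$

We prove the following.

1. One can generate $N$ points whose joint law is within total variation distance $\varepsilon$ of $N$ independent uniform points of $T$, with
$$\tilde O\big(md^3+\min(m,N)\,d^4+N(m+d^2)G\big)$$
expected queries (Theorem 3.1).
2. The volume of $T$ can be approximated with ratio $1+\varepsilon$ using
$$\tilde O\big(md^3+(mG+d^3)/\varepsilon^2\big)$$
queries (Theorem 3.2).
3. Even for polytopes with ray queries, these tasks need $\Omega(Nmd/\ln N)$ and $\Omega(md/(\varepsilon^2\ln\frac1\varepsilon))$ queries, when $d$ exceeds a constant multiple of $\ln N$ and $\ln\frac1\varepsilon$ respectively (Theorem 3.3).

If each tuple has at most $F$ explicit linear constraints, a point costs $\tilde O(mFd)$ expected arithmetic operations after preprocessing, plus a term polynomial in $F$ (Corollary 4.1). With many tuples, generating a point of $T$ thus costs about as much as evaluating its formula once.

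**Related work.** Karp, Luby and Madras [18] estimate the size of a union with $O(m/\varepsilon^2)$ samples and membership tests when the individual sizes are known. Bringmann and Friedrich [4] allow approximate oracles and treat convex bodies. Variants for linear arithmetic appear in [1, 24].

The recent algorithm of Banerjee et al. [2] makes $O(m)$ calls to a volume estimator and $\tilde O(m/\varepsilon^2)$ calls to a sampler. Its stated cost is $\tilde O(m\max\{d^3,d^2(R/r)^2\}/\varepsilon^2)$ for inner and outer radii $r$ and $R$. A single volume now costs $\tilde O(d^3/\varepsilon^2)$ queries for any well-bounded body [8, 21]. To our knowledge, the best previous bound for a union is therefore $\tilde O(md^3/\varepsilon^2)$. Up to logarithms, Theorem 3.2 gains a factor $\min(m,d,\varepsilon^{-2})$ with the same oracle and $\min(m,d^2,\varepsilon^{-2})$ with ray queries.

Bringmann et al. [5] prove an $\Omega(m/\varepsilon^2)$ lower bound for nonconvex polygons, in a model where a sample costs one query. Our lower bound concerns convex sets without a sampling oracle, and it grows with the dimension.

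The generator of [14] is polynomial in $1/\varepsilon$. For discrete self-reducible problems, Sinclair and Jerrum [25] showed that such a dependence can be made logarithmic. Theorem 3.1 obtains a polylogarithmic dependence while staying nearly linear in $m$.

Several of our tools are borrowed. The billiard walk is due to Gryazina and Polyak [15]. Our analysis of it uses the auxiliary elliptic equation of hypocoercivity theory [9], and Eberle and Lörler [11] prove relaxation bounds of this kind for reflected dynamics with smooth boundary. We give a direct proof for polytopes. Reusing a walk to obtain nearly independent samples is standard in volume algorithms [22], and our estimator uses multilevel Monte Carlo [12].

**Organization.** Section 2 fixes the model and states the known results that we need. Section 3 gives the generator, the estimator and the lower bound. Section 4 treats explicit formulas, projections and generation on a grid.

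## 2. NOTATIONS AND DEFINITIONS

**Constraint databases.** A generalized tuple is a conjunction of linear inequalities, and a relation in DNF is a finite union of tuples. We take all sets to be closed and assume $d\ge2$. More generally, the $S^i$ may be arbitrary convex bodies.

A *membership query* $(i,x)$ tells whether $x\in S^i$. A *ray query* $(i,x,v)$ does the same. If $x\in S^i$, it also returns the last point of $\{x+tv:t\ge0\}$ in $S^i$, and a linear inequality valid for $S^i$ whose boundary the ray crosses at that point.

Algorithms compute with real numbers at unit cost and may draw uniform, exponential and Gaussian variables. We make no claim about bit complexity.

**Geometry.** We write $\mu_K$ for the volume of $K$, $\pi_K$ for its uniform law, and $\mu_i$ for $\mu_{S^i}$. A convex body $K$ is *well-bounded* if we are given $z,r,R$ with $B(z,r)\subseteq K\subseteq B(z,R)$. The $S^i$ have centers $z_i$ and common radii $r,R$.

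A body is *rounded* if the covariance matrix of $\pi_K$ lies between $I$ and $C_0I$, for an absolute constant $C_0$. Its *Poincaré constant* $C_P$ is the least number such that $\operatorname{Var}f\le C_P\,\mathbb E|\nabla f|^2$ under $\pi_K$, for all $f\in H^1(K)$. A rounded body contains a unit ball [17], so its surface area is at most $d\mu_K$. It also has $C_P=O(\ln d)$ [19].

**Generators and estimators.** The notation $\tilde O$ hides powers of the logarithms of $m,d,N,R/r$ and of the inverse error parameters.

DEFINITION 2.1. An *$(N,\varepsilon)$-generator* for $T$ outputs $N$ points whose joint law is within total variation distance $\varepsilon$ of $\pi_T^{\otimes N}$. An *$(\varepsilon,\delta)$-volume estimator* outputs, with probability at least $1-\delta$, a number between $\mu_T/(1+\varepsilon)$ and $(1+\varepsilon)\mu_T$.

The generators of [14] satisfy a pointwise condition on a grid. We recover it in Section 4.3.

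**Sampling and volume for one convex body.** We use the following results as subroutines. Their failure probabilities are reduced by the usual repetition.

THEOREM (Cousins, Vempala [8]; Jia, Laddha, Lee, Vempala [16]; Liu, Peng, Stepin, Tang [21]). *Let $K$ be a well-bounded convex body and $0<\eta,\varepsilon<1$.*

*(a) With $\tilde O(d^3)$ membership queries one can find an affine map that makes $K$ rounded, except with probability $\eta$.*

*(b) With $\tilde O(d^3)$ membership queries one can draw a point whose law is within total variation distance $\eta$ of $\pi_K$.*

*(c) There is an $(\varepsilon,\eta)$-volume estimator for $K$ making $\tilde O(d^3/\varepsilon^2)$ membership queries.*

## 3. UNIFORM GENERATION AND VOLUME APPROXIMATION

Most points drawn by a union algorithm are rejected, and only one bit about each of them is ever used. We first show that such points cost $\tilde O(G)$ queries each.

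### 3.1. Repeated sampling from a convex relation

Let $K$ be a polytope, $n(y)$ its outer unit normal at a boundary point $y$, and $\Gamma$ the standard Gaussian law on $\mathbb R^d$. The billiard flow $\Phi_t(x,v)$ moves $x$ with velocity $v$, and replaces $v$ by $v-2\langle v,n\rangle n$ at each collision with the boundary.

We use its classical properties [7, Chapter 6]. Under $\lambda=\pi_K\otimes\Gamma$, almost every trajectory meets only relative interiors of facets, and does so finitely often in bounded time. The flow preserves $\lambda$, and changing the sign of $v$ reverses time. Finally, for measurable $g\ge0$, summing over the collisions $(y,v)$ in $[0,t]$, with $v$ the incoming velocity, gives

$$\mathbb E_\lambda\sum g(y,v)=\frac t{\mu_K}\int_{\partial K}\int g(y,v)\,\langle v,n(y)\rangle_+\,\Gamma(dv)\,dy.\tag{1}$$

A *billiard step* from $x$ draws $v\sim\Gamma$ and an exponential time $t$ of mean $\tau$, and returns the position of $\Phi_t(x,v)$. Let $P$ be its Markov operator.

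LEMMA 3.1. *The operator $P$ is self-adjoint on $L^2(\pi_K)$. If $C_P\le\tau^2$, then $\|Pf\|\le\frac34\|f\|$ for every $f$ of mean zero.*

*Proof.* The maps $U_tg=g\circ\Phi_t$ form a strongly continuous unitary group on $L^2(\lambda)$. By Stone's theorem, $U_t=e^{\mathrm itH}$ with $H$ self-adjoint. If $f,f'$ depend only on $x$, time reversal gives $\langle f',U_tf\rangle=\langle f',U_{-t}f\rangle$. Averaging over $t$,

$$\langle f',Pf\rangle=\mathbb E_t\langle f',\cos(tH)f\rangle=\langle Mf',Mf\rangle,\qquad M=(1+\tau^2H^2)^{-1/2}.$$

Thus $P$ is self-adjoint and positive semidefinite. By density, it suffices to prove $\|Mf\|^2\le\frac34\|f\|^2$ for real smooth $f$ of mean zero, supported in the interior of $K$.

*An auxiliary function.* There is $u\in H^2(K)$ such that

$$\Delta u=f,\qquad \langle\nabla u,n\rangle=0\text{ on }\partial K,\qquad\|\nabla^2u\|\le\|f\|,\qquad\|\nabla u\|\le\tau\|f\|,\tag{2}$$

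where matrices carry the Frobenius norm. We recall the argument of [13, Chapter 3].

Take smooth bounded convex domains $K_k$ decreasing to $K$. Let $u_k$ be the mean-zero solution of $\Delta u_k=f$ on $K_k$ with zero normal derivative. By Reilly's formula, $\int_{K_k}((\Delta u_k)^2-|\nabla^2u_k|^2)$ is the boundary integral of the second fundamental form evaluated at $\nabla u_k$. This is nonnegative by convexity.

The Poincaré constants of the $K_k$ are bounded by their squared diameters, so the $u_k$ are bounded in $H^2(K_k)$. A weak limit $u$ in $H^2(K)$ satisfies $\|\nabla^2u\|\le\|f\|$. Since the volume of $K_k\setminus K$ tends to zero, it also satisfies $\int_K\langle\nabla u,\nabla\phi\rangle=-\int_Kf\phi$ for all smooth $\phi$. Green's formula gives the two equations of (2). Finally, $\|\nabla u\|^2=-\langle f,u\rangle\le\tau\|f\|\|\nabla u\|$.

*Differentiating along the flow.* Put $h(x,v)=\langle v,\nabla u(x)\rangle$ and $a(x,v)=v^{\mathsf T}\nabla^2u(x)v$. We claim that

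$$U_th-h=\int_0^tU_sa\,ds.\tag{3}$$

Let $\psi_k$ be smooth vector fields converging to $\nabla u$ in $H^1(K)$. Between collisions, $\langle v,\psi_k(x)\rangle$ has derivative $v^{\mathsf T}(D\psi_k)v$. At a collision it jumps by $-2\langle v,n\rangle\langle\psi_k,n\rangle$. By (1), the expected sum of the absolute jumps is

$$\frac t{\mu_K}\int_{\partial K}|\langle\psi_k,n\rangle|.$$

This tends to zero by (2) and the trace theorem. Passing to the limit in $L^1(\lambda)$ proves (3). As $h,a\in L^2(\lambda)$, the function $h$ is in the domain of $H$ and $\mathrm iHh=a$.

*The estimate.* We can now write

$$Mf=M\big(f-\tfrac a4\big)+\mathrm i\tau HM\big(\tfrac h{4\tau}\big).$$

The operator $(g,g')\mapsto Mg+\mathrm i\tau HMg'$ has norm at most one, because $M^2+\tau^2H^2M^2=1$. For fixed $x$, the Gaussian quadratic form $a$ has mean $f(x)$ and variance $2|\nabla^2u(x)|^2$. Also $\|h\|=\|\nabla u\|$. Hence

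$$\|Mf\|^2\le\tfrac9{16}\|f\|^2+\tfrac2{16}\|\nabla^2u\|^2+\tfrac1{16\tau^2}\|\nabla u\|^2\le\tfrac34\|f\|^2.\qquad\blacksquare$$

LEMMA 3.2. *Let $K$ be rounded and $0<\eta<1$. There is a self-adjoint Markov operator $P$ on $L^2(\pi_K)$ whose norm on mean-zero functions is at most $\frac34$. From a uniform point, a step of $P$ can be performed with $\tilde O(G)$ expected queries by a procedure that gives up with probability at most $\eta$.*

*Proof.* With ray queries, use Lemma 3.1 with $\tau=O(\sqrt{\ln d})$. By (1), the expected number of collisions is at most $\tau d$. Each straight segment takes one query.

With membership queries, use the In-and-Out walk of Kook, Vempala and Zhang [20]. A move from $x$ draws $y\sim\mathcal N(x,hI)$, and then draws from $\mathcal N(y,hI)$ until a point of $K$ appears. This walk is reversible. They prove that each move divides the $\chi^2$-divergence from $\pi_K$ by at least $1+h/C_P$. So we may let $P$ consist of $O(h^{-1}\ln d)$ moves.

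We recall the cost of a move. Take $h=1/(d^2\ln n_0)$ with $n_0\ge3$, and give up after $n_0$ attempts. Let $\ell(y)$ be the success probability of one attempt. From a uniform start, $y$ has density $\ell/\mu_K$. The expected number of attempts is thus at most $\mu_K^{-1}\int\min(1,n_0\ell)$.

Center a unit ball of $K$ at the origin. A point outside $(1+s/d)K$ is separated from $K$ by a slab of width $s/d$, so there $\ell\le n_0^{-s^2/2}$. The expectation is therefore at most $e^2+\sum_{s\ge2}e^{s+1}n_0^{1-s^2/2}=O(1)$. By Markov's inequality, a move gives up with probability $O(1/n_0)$. Take $n_0$ to be a large enough polynomial in $d/\eta$. ■

We describe our algorithms with an ideal operation. A *probe* of a body $K$ draws a fresh uniform point $X\in K$, applies a randomized Boolean test to it, and returns only the resulting bit. Immediately afterwards, the algorithm may ask to *reveal* $X$. The bodies we probe are the $S^i$ and their intersections with cubes. They are well-bounded, and a query to one of them takes one query to $S^i$.

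LEMMA 3.3. *Let $\mathcal A$ be an algorithm using probes. Suppose that, in expectation, the number of distinct bodies probed plus the number of reveals is at most $n_1$, the number of probes is at most $n_2$, and the number of other queries, including those made by tests, is at most $n_3$. For $0<\eta<1$, one can simulate $\mathcal A$ within total variation distance $2\eta$ with $O(C)$ expected queries, where*

$$C=\tilde O(n_1d^3+n_2G+n_3).$$

*The simulation never makes more than $C/\eta$ queries, even if the bounds $n_1,n_2,n_3$ are false.*

*Proof.* When a body is first probed, we round it and store a point of it, using (a) and (b). A probe applies its test to the stored point, and then moves that point by $k$ steps of the operator $P$ of Lemma 3.2. After a reveal, we discard the stored point and draw another by (b).

Put $\xi=\eta^2/(2n_1+2n_2)$. Choose $k=O(\ln\frac1\xi)$ with $(3/4)^k\le\xi$. Run (a) and (b) with error $\xi$, and each step of $P$ with error $\xi/k$.

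We couple this run with a *corrected run*. There, a wrong rounding map is replaced by a valid one, and a step that gives up is completed free of charge. Each output of (b) is made exactly uniform by an optimal coupling. One more correction, described below, follows each probe.

Call *history* everything seen by $\mathcal A$, together with the rounding maps. We maintain the invariant that, given the history, the stored points of the corrected run are independent and uniform.

Consider a probe, and let $g_y(x)$ be the probability that its test returns $y\in\{0,1\}$ at $x$. Given the answer $y$, the moved point has density $P^kg_y/\mathbb Eg_y$ with respect to $\pi_K$. It remains independent of the other stored points. Make it uniform by an optimal coupling. This changes the point with probability

$$\frac12\sum_y\|P^k(g_y-\mathbb Eg_y)\|_{L^1}\le(3/4)^k\le\xi$$

and restores the invariant. A reveal also preserves the invariant, since the moved point is then discarded.

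The corrected run therefore executes $\mathcal A$ exactly. The two runs differ with probability at most $2\xi(n_1+n_2)=\eta^2$.

In the corrected run, given the history before a probe, each of its $k$ steps starts from a uniform point. So the expected cost of this run is at most some $C$ of the stated form. We abort the real run when it would exceed $C/\eta$ queries. By Markov's inequality, its output differs from the corrected output with probability at most $\eta+\eta^2$. Its expected cost is at most $C+\eta^2C/\eta$. ■

### 3.2. Union

Both algorithms start by using (c) at constant accuracy, for a total of $\tilde O(md^3)$ queries, to obtain weights with

$$2\mu_i\le w_i\le4\mu_i\qquad(1\le i\le m).\tag{4}$$

Put $w=\sum_iw_i$ and $\rho_i=\mu_i/w_i\in[\frac14,\frac12]$. Let $c(x)$ be the number of sets $S^i$ that contain $x$. The next procedure is a form of the coverage trial of [18], run with these rough weights.

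ALGORITHM 1 (*Round*).

1. Choose $i$ with probability $w_i/w$.
2. Probe $S^i$ with the following test: draw independent uniform indices $j$ until $X\in S^j$, and pass if this $j$ equals $i$.
3. If the test fails, go back to step 1. Otherwise return $I=i$ and the number $L$ of probes made.

LEMMA 3.4. *Assume (4), and let $\alpha$ be the probability that one trial passes. In expectation, a round makes $\mathbb EL=1/\alpha\le2m$ probes and $m$ membership queries. Its final pair $(I,X)$ has density*

$$\frac{\mathbf 1[x\in S^i]}{w\,\alpha\,\rho_i\,c(x)},\tag{5}$$

*and $\mu_T=w\,\mathbb E[\rho_I]/\mathbb EL$.*

*Proof.* In one trial, $(i,X)$ has density $\mathbf 1[x\in S^i]/(w\rho_i)$, and the test passes with probability $1/c(X)$. This gives (5). It also gives $\alpha\ge2\mu_T/w\ge1/(2m)$, since $w\le4m\mu_T$.

A test makes $\mathbb E[m/c(X)]=m\alpha$ expected queries. By Wald's identity, a round makes $m$. Finally, multiplying (5) by $\rho_i$, summing over $i$ and integrating gives $\mathbb E\rho_I=\mu_T/(w\alpha)$. ■

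The rough weights thus leave a single bounded factor $\rho_I$ to be corrected per round. For the generator, we correct it with an unbiased version of the product estimator of [10].

LEMMA 3.5. *Given $i$ and $0<\eta<1$, one can compute $Z\ge0$ such that $\mathbb EZ=\mu_i$ and $\mathbb E[Z\,\mathbf 1_{Z>2\mu_i}]\le\eta\mu_i$. This takes $\tilde O(d^2)$ expected probes of $\tilde O(d)$ bodies that depend only on $i$.*

*Proof.* Translate $z_i$ to the origin. Let $q=\lceil d\log_2(R\sqrt d/r)\rceil$ and

$$K_j=S^i\cap[-s_j,s_j]^d,\qquad s_j=2^{j/d}r/\sqrt d\qquad(0\le j\le q).$$

Then $K_0$ is a cube, $K_q=S^i$, and $K_j\subseteq2^{1/d}K_{j-1}$. Hence $p_j=\mu_{K_{j-1}}/\mu_{K_j}\ge\frac12$.

Let $a\ge1$ be an integer and $n=2qa$. For each $j\ge1$, probe $K_j$ until $n$ points have fallen in $K_{j-1}$, and let $nW_j$ be the number of probes made. Set $Z=\mu_{K_0}\prod_jW_j$. The $W_j$ are independent with means $1/p_j$, so $\mathbb EZ=\mu_i$. The expected number of probes is at most $4q^2a$.

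For a geometric variable $\zeta$ of mean $1/p$ and $0\le s\le\frac12$,

$$\mathbb Ee^{s(p\zeta-1)}=\frac{pe^{-s}}{e^{-sp}-1+p}\le\frac{e^{-s}}{1-s}\le e^{s^2}.$$

Using $x\le e^{x-1}$ and $s=a/n$, we get $\mathbb E(p_jW_j)^a\le e^{a^2/n}$. Therefore $\mathbb E(Z/\mu_i)^a\le e^{a/2}$, and $\mathbb E[Z\,\mathbf 1_{Z>2\mu_i}]\le2(\sqrt e/2)^a\mu_i$. Some $a=O(\ln\frac2\eta)$ suffices. ■

THEOREM 3.1. *A union $T$ of $m$ well-bounded convex bodies has an $(N,\varepsilon)$-generator whose expected number of queries is*

$$\tilde O\big(md^3+\min(m,N)\,d^4+N(m+d^2)G\big).$$

No volume is ever computed accurately. The variable $Z$ may be off by a constant factor, because essentially only its expectation affects the output law.

ALGORITHM 2 (*Generate*$(T,N,\varepsilon)$).

Let $\eta=\varepsilon/(4N)$. Compute weights that satisfy (4) except with probability $\eta$. Repeat until $N$ points have been output:

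1. Run a round, obtain $I$, and reveal its last point $X$.
2. Compute $Z$ for $S^I$ by Lemma 3.5.
3. Output $X$ with probability $\min(1,Z/w_I)$.

*Proof.* Assume (4) and ideal probes. Given $I=i$ and $X$, step 3 accepts with probability between $(1-\eta)\rho_i$ and $\rho_i$, because $w_i\ge2\mu_i$. By (5), the density of an accepted point is proportional to a function on $T$ with values in $[1-\eta,1]$. The outputs are thus independent, and each is within distance $\eta$ of $\pi_T$.

An iteration accepts with probability at least $\frac18$, so at most $8N$ iterations are expected. By Lemmas 3.4 and 3.5, we may apply Lemma 3.3 with

$$n_1=\tilde O(m+\min(m,N)d+N),\qquad n_2,n_3=\tilde O(N(m+d^2)).$$

Since $d^3\le d^2G$, this gives the stated cost. The event that (4) fails adds at most $\eta\cdot C/\eta$ to the expected cost. The total error is at most $N\eta+2\eta+\eta\le\varepsilon$. ■

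THEOREM 3.2. *A union $T$ of $m$ well-bounded convex bodies has an $(\varepsilon,\delta)$-volume estimator whose number of queries is*

$$\tilde O\big(md^3+(mG+d^3)/\varepsilon^2\big).$$

By Lemma 3.4, we need the individual volumes only through the mean $\mathbb E\rho_I$. We estimate this mean from many coarse volume computations and a few accurate ones.

For $j\ge1$, run (c) on $S^i$ with accuracy $2^{-j}$ and failure probability $4^{-j}/2$. Divide by $w_i$, truncate to $[0,1]$, and call the result $\hat\rho_j(i)$. Put $\hat\rho_0(i)=0$. One evaluation costs $\tilde O(4^jd^3)$ queries, and under (4)

$$\mathbb E(\hat\rho_j(i)-\rho_i)^2\le4^{-j}\qquad(j\ge0).\tag{6}$$

ALGORITHM 3 (*Volume*$(T,\varepsilon)$).

Let $J=\lceil\log_2(400/\varepsilon)\rceil$. Compute weights that satisfy (4) except with probability $\frac1{50}$.

1. Run $4^J$ rounds, and let $\bar L$ be the average of their values $L$.
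2. For $j=1,\dots,J$, run $J4^{J-j}$ new rounds. For each, compute $\hat\rho_j(I)-\hat\rho_{j-1}(I)$ with fresh randomness. Let $A_j$ be the average of these differences.
3. Return $w(A_1+\dots+A_J)/\bar L$.

*Proof.* Assume (4) and ideal probes. Since $L$ is geometric, $\bar L$ has relative variance at most $4^{-J}$.

By (6), a difference at level $j$ has second moment at most $10\cdot4^{-j}$. Hence $A=\sum_jA_j$ has variance at most $10\cdot4^{-J}$. Its mean telescopes to $\mathbb E\hat\rho_J(I)$, which is within $2^{-J}$ of $\mathbb E\rho_I\ge\frac14$. The relative mean square error of $A$ is therefore at most $176\cdot4^{-J}$.

By Chebyshev's inequality, each of $\bar L$ and $A$ has relative error above $\varepsilon/4$ with probability at most $\frac1{50}$. When neither does, Lemma 3.4 shows that the output approximates $\mu_T$ with ratio $1+\varepsilon$.

There are $O(J4^J)$ rounds and no reveals. The volume computations of step 2 cost

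$$\sum_{j=1}^JJ4^{J-j}\,\tilde O(4^jd^3)=\tilde O(d^3/\varepsilon^2).$$

Apply Lemma 3.3 with $\eta=\frac1{50}$, $n_1=m$, $n_2=\tilde O(m/\varepsilon^2)$ and $n_3=\tilde O((m+d^3)/\varepsilon^2)$. The cost is as stated, and the total failure probability is at most $\frac1{10}$. The median of $O(\ln\frac2\delta)$ runs fails with probability at most $\delta$. ■

### 3.3. Lower bound

THEOREM 3.3. *There is a constant $c_1$ with the following property. Consider unions of $m$ polytopes, each lying between $B(0,\frac12)$ and $B(0,\sqrt d)$, given by membership and ray queries.*

1. *If $\varepsilon\le1/c_1$ and $d\ge c_1\ln\frac1\varepsilon$, every $(\varepsilon,\frac14)$-volume estimator makes $\Omega(md/(\varepsilon^2\ln\frac1\varepsilon))$ expected queries on some input.*
2. *If $N\ge c_1$ and $d\ge c_1\ln N$, every $(N,\frac1{10})$-generator makes $\Omega(Nmd/\ln N)$ expected queries on some input.*

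As in [2, 5], the sets share a large core. Here each set is obtained by deleting a few constraints of the core. The core is a product of $b$ blocks, so deleting about a fraction $1/b$ of its constraints already changes the volume of the union by a constant factor. Finding one deletion then takes about $mb$ queries. The block is a variant of Nazarov's random polytope [23].

LEMMA 3.6. *There is a constant $\kappa>0$ such that, for every $k\ge8$, there are a polytope $W\subseteq\mathbb R^k$ between $B(0,\frac12)$ and $B(0,1)$, and $n\ge e^{k/8}/4$ unit vectors $u_1,\dots,u_n$, with the following property. For $D\subseteq\{1,\dots,n\}$, put*

$$W(D)=\{y\in W:\langle u_a,y\rangle\le\tfrac12\text{ for all }a\notin D\},\qquad g(D)=\mu_{W(D)}/\mu_{W(\emptyset)},$$

*and $\partial_ag(D)=g(D\cup\{a\})-g(D\setminus\{a\})$. Then*

$$1\le g\le4,\qquad0\le\partial_ag\le2/n,\qquad\sum_a\partial_ag\ge\kappa.$$

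*Proof.* Let $s$ be the first coordinate of a random unit vector. Put $\beta=\Pr[s>\frac12]$ and $n=\lfloor1/(2\beta)\rfloor$. The standard bound on spherical caps gives $\beta\le e^{-k/8}$, and we have $\frac14\le n\beta\le\frac12$.

The density of $s$ is proportional to $(1-s^2)^{(k-3)/2}$. It varies by a factor at most $e^4$ on $[\frac12,\frac12+\frac2k]$. Comparing the two halves of this interval gives $\Pr[s>\frac12+\frac1k]\ge\beta/(1+e^4)$.

Choose the $u_a$ independently and uniformly. A point $y$ with $1-\frac1k\le|y|\le1$ violates each constraint $\langle u_a,y\rangle\le\frac12$ with probability between $\beta/(1+e^4)$ and $\beta$. So it violates exactly one with probability at least $1/(8(1+e^4))$. Such points fill at least half of the unit ball. Hence, for some choice of the $u_a$, a fraction at least $2\kappa$ of the ball violates exactly one constraint, where $\kappa=1/(32(1+e^4))$.

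Let $W$ be a polytope between the two balls that misses at most a fraction $\kappa$ of the unit ball. Each constraint cuts off at most a fraction $\beta$ of the ball, so $W(\emptyset)$ fills at least a quarter of it. This gives $g\le4$ and $\partial_ag\le4\beta\le2/n$. The points of $W$ that violate only constraint $a$ contribute to $\partial_ag(D)$ for every $D$, which gives the last inequality. ■

*Proof of Theorem 3.3.* Choose $k=O(\ln\frac1\varepsilon)$ such that $n\ge1300/\varepsilon^2$, and put $b=\lfloor d/k\rfloor\ge1$.

*The instances.* Give each pair $(t,a)$, with $1\le t\le b$ and $1\le a\le n$, an independent label. It equals each $i\in\{1,\dots,m\}$ with probability $\theta/m$, and is $0$ otherwise. Let $D_{it}$ be the set of $a$ such that $(t,a)$ has label $i$. Define

$$S^i=\prod_{t=1}^bW(D_{it})\times[-1,1]^{d-bk},\qquad S^0=W(\emptyset)^b\times[-1,1]^{d-bk}.$$

No constraint is deleted from two sets, so $S^i\cap S^j=S^0$ for $i\ne j$. Therefore

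$$Y:=\frac{\mu_T}{\mu_{S^0}}=1+\sum_{i=1}^m\Big(\prod_{t=1}^bg(D_{it})-1\Big).$$

We compare $\theta_0=1/(8b)$ with $\theta_1=(1+\sigma)\theta_0$, where $\sigma=80\varepsilon/\kappa\le1$.

*The volumes differ.* Let $\varphi(s)$ be the mean of $g(D)$ when $D$ contains each element independently with probability $s$. Then $\varphi(0)=1$ and $\varphi'=\sum_a\mathbb E\,\partial_ag\in[\kappa,2]$. We have $\mathbb EY=1+m(\varphi(\theta/m)^b-1)$. For $\theta\le1/(4b)$, this is at most $e^{2b\theta}\le2$, and its derivative in $\theta$ is at least $\kappa b$. The two means of $Y$ thus differ by at least $\kappa\sigma/8=10\varepsilon$.

Since $g^2\le1+5(g-1)$, we have $\mathbb Eg(D_{it})^2\le1+10\theta$. Resetting the label of $(t,a)$ from $i$ to $0$ changes $Y$ by at most $\frac2n\prod_{t'\ne t}g(D_{it'})$. The Efron–Stein inequality [3, Theorem 3.1] gives

$$\operatorname{Var}Y\le bn\,\theta\,(2/n)^2e^{10b\theta}\le13/n.$$

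So $|Y-\mathbb EY|\le\varepsilon$ with probability at least $0.99$. In that case $Y\le3$, and an estimate with ratio $1+\varepsilon$ is within $4\varepsilon$ of $\mathbb EY$. As $\mu_{S^0}$ is known, a volume estimator identifies $\theta$ with probability at least $0.74$ under either hypothesis.

*Queries carry little information.* We simulate the oracles with questions of the form "does $(t,a)$ have label $i$?". For a membership query, scan the violated constraints of $S^0$ in a fixed order, until one is found that is not deleted from $S^i$. For a ray query, do the same, and then scan the constraints in the order in which the ray comes to violate them.

Call a question *new* if earlier answers do not determine it. After $j<m$ negative answers about the same pair, a new question has a positive answer with probability $p_\theta=\theta/(m-j\theta)\le\frac13$. A negative answer ends the scan. Thus a query causes at most $3$ new questions in expectation.

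We have $p_{\theta_1}-p_{\theta_0}\le2\sigma\theta_0/m$ and $p_{\theta_1}\ge\theta_0/m$. The Kullback–Leibler divergence contributed by a new question is therefore at most

$$\frac{(p_{\theta_1}-p_{\theta_0})^2}{p_{\theta_1}(1-p_{\theta_1})}\le\frac{6\sigma^2\theta_0}m\le\frac{\sigma^2}{mb}.$$

Let $Q$ be the expected number of queries under $\theta_0$. By the chain rule, the divergence between the two laws of the transcript is at most $3Q\sigma^2/(mb)$. Their total variation distance is at least $0.48$. Pinsker's inequality gives $Q=\Omega(mb/\sigma^2)$, which is the first statement.

For the second statement, put $\varepsilon=11/\sqrt N$. The fraction of generated points that lie in $S^0$ is computed without queries. When $Y\le3$ and the points are independent and uniform, Chebyshev's inequality shows that its inverse approximates $Y$ with ratio $1+\varepsilon$ with probability at least $0.9$. With an $(N,\frac1{10})$-generator this probability is at least $0.8$, and the preceding argument applies. ■

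Under the hypotheses of Theorem 3.3, and for polytopes with ray queries, Theorem 3.2 is thus optimal up to logarithmic factors when $m\ge d^2$ and $\varepsilon\le1/d$. The same holds for Theorem 3.1 when $m\ge d^2$ and $N\ge d^3$.

## 4. APPLICATIONS

### 4.1. Relations given by a DNF formula

COROLLARY 4.1. *Let $T$ be a union of $m$ well-bounded tuples, each given by at most $F$ linear inequalities. It has an $(N,\varepsilon)$-generator and an $(\varepsilon,\delta)$-volume estimator whose expected numbers of arithmetic operations are respectively*

$$\tilde O\big(N\,mFd+(m+N)F^{O(1)}\big)\quad\text{and}\quad\tilde O\big(mFd/\varepsilon^2+(m+\varepsilon^{-2})F^{O(1)}\big).$$

*Proof.* Boundedness implies $F>d$. We implement billiard steps as in [6]. Write a rounded polytope as $Ax\le b$ with unit rows, and compute $AA^{\mathsf T}$ once.

At the start of a step, compute $Ax$ and $Av$ in time $O(Fd)$. These vectors determine the next collision in time $O(F)$. A reflection in facet $j$ subtracts $2(Av)_j$ times the $j$th column of $AA^{\mathsf T}$ from $Av$. So $x$, $v$, $Ax$ and $Av$ are all updated in time $O(F)$.

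A step has $\tilde O(d)$ expected collisions, and a change of coordinates costs $O(d^2)$. Hence a probe costs $\tilde O(Fd)$ operations apart from its test. By Lemma 3.4, a round costs $\tilde O(mFd)$.

For (a), (b) and (c), use the classical polynomial-time routines, for example those of [22]. These and Lemma 3.5 account for the terms $F^{O(1)}$. The proof of Lemma 3.3 applies unchanged when operations are counted instead of queries. ■

### 4.2. Projections

COROLLARY 4.2. *Let $S^i=\{x\in\mathbb R^d:\exists y\ A_ix+B_iy\le b_i\}$ be well-bounded. Then Theorems 3.1 and 3.2 hold with $G=d$, and each query is answered by at most two linear programs.*

*Proof.* Each $S^i$ is a polytope, and membership is a feasibility problem. For a ray, maximize $t$ subject to $A_i(x+tv)+B_iy\le b_i$. An optimal dual solution $\nu\ge0$ has $\nu^{\mathsf T}B_i=0$ and $\nu^{\mathsf T}A_iv=1$. The inequality $\nu^{\mathsf T}A_ix'\le\nu^{\mathsf T}b_i$ is valid for $S^i$. By strong duality, the ray crosses its boundary at the exit point. ■

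No quantifier is eliminated, and the bound on the number of linear programs does not depend on the number of quantified variables.

### 4.3. Generation on a grid

We now recover the pointwise guarantee of [14], at the price of a larger polynomial in $d$.

COROLLARY 4.3. *Let $T$ be a union of $m$ well-bounded convex bodies and $0<\gamma,\varepsilon,\delta<1$. Put $p=\gamma r/(6md^{3/2})$ and $V=T\cap p\mathbb Z^d$. Then $|V|p^d$ approximates $\mu_T$ with ratio $1+\gamma$. There is an algorithm making $\tilde O(md^{O(1)})$ expected membership queries that fails with probability at most $\delta$. When it succeeds, it outputs each point of $V$ with probability within ratio $1+\varepsilon$ of $1/|V|$.*

*Proof.* Let $s=p\sqrt d/r$. Let $T^\pm$ be the union of the $S^i$, each dilated by $1\pm s$ about $z_i$. The union $U$ of the cubes of side $p$ centered at the points of $V$ lies between $T^-$ and $T^+$. Moreover,

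$$\mu_{T^+\setminus T^-}\le\sum_i\big((1+s)^d-(1-s)^d\big)\mu_i\le3sdm\,\mu_T=\tfrac\gamma2\mu_T.$$

This proves the first claim and shows that $\mu_U\ge\frac12\mu_{T^+}$.

We have $|V|\le V_0:=m(2R/p+1)^d$. Apply Theorem 3.1 to $T^+$ with $N=1$ and error $\eta=\varepsilon/(8V_0)$, so that $\ln\frac1\eta=\tilde O(d)$. Round the output to the nearest grid point, and keep it if it lies in $T$.

Each point of $V$ is obtained with probability within $\eta$ of $p^d/\mu_{T^+}\ge1/(2|V|)$. This is a relative error of at most $\varepsilon/4$, which gives the stated ratio after conditioning on success. An attempt succeeds with probability at least $\frac38$, so $O(\ln\frac2\delta)$ independent attempts suffice. ■

## 5. CONCLUSION

For a union of well-bounded convex relations, the $m$ volumes need only be known within a constant factor. The remaining volume computations together cost about as much as one accurate estimate, and rejected points cost only $\tilde O(G)$ queries each. For polytopes with ray queries, this determines the complexity of generation and of volume estimation up to logarithmic factors, in the ranges given after Theorem 3.3.

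With membership queries alone, a factor of about $d$ remains between the term $md^2/\varepsilon^2$ and our lower bound. We also do not show that the additive terms in $d^3$ and $d^4$ are necessary.

## REFERENCES

1. R. Abboud, İ. İ. Ceylan, and R. Dimitrov. On the approximability of weighted model integration on DNF structures. In *Principles of Knowledge Representation and Reasoning*, 2020.
2. E. Banerjee, A. K. Bal, D. Basu, S. Chakraborty, D. Chanda, and U. Sarkar. Estimating the volume of a union of convex bodies. arXiv:2611.06364, 2026.
3. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. K. Bringmann and T. Friedrich. Approximating the volume of unions and intersections of high-dimensional geometric objects. *Computational Geometry*, 43:601–610, 2010.
5. K. Bringmann, K. G. Larsen, A. Nusser, E. Rotenberg, and Y. Wang. Approximating Klee's measure problem and a lower bound for union volume estimation. In *Symposium on Computational Geometry*, 2025.
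6. A. Chalkis, V. Fisikopoulos, E. Tsigaridas, and H. Zafeiropoulos. Geometric algorithms for sampling the flux space of metabolic networks. In *Symposium on Computational Geometry*, 2021.
7. I. P. Cornfeld, S. V. Fomin, and Ya. G. Sinai. *Ergodic Theory*. Springer, 1982.
8. B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM Journal on Computing*, 47:1237–1273, 2018.
9. J. Dolbeault, C. Mouhot, and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Transactions of the AMS*, 367:3807–3828, 2015.
10. M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38:1–17, 1991.
11. A. Eberle and F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv preprint, 2024.
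12. M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.
13. P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.
14. D. Gross-Amblard and M. de Rougemont. Uniform generation in spatial constraint databases and applications. *Journal of Computer and System Sciences*, 72:576–591, 2006.
15. E. Gryazina and B. Polyak. Random sampling: billiard walk algorithm. *European Journal of Operational Research*, 238:497–504, 2014.
16. H. Jia, A. Laddha, Y. T. Lee, and S. Vempala. Reducing isotropy and volume to KLS: faster rounding and volume algorithms. arXiv:2008.02146.
17. R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete and Computational Geometry*, 13:541–559, 1995.
18. R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10:429–448, 1989.
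19. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
20. Y. Kook, S. Vempala, and M. S. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. In *Advances in Neural Information Processing Systems*, 2024.
21. Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.
22. L. Lovász and S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. *Journal of Computer and System Sciences*, 72:392–417, 2006.
23. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, pages 169–187, 2003.
24. A. Shaw, U. Sarkar, and K. S. Meel. Efficient volume computation for SMT formulas. arXiv:2508.09934, 2025.
25. A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82:93–133, 1989.
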